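# Learning Context Distributions in Episodic Contextual Bandits with Knapsacks: The Minimax Regret is $\tilde\Theta(H+H^{1/4}\sqrt T)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision maker allocates one resource in each of $T$ episodes of $H$ steps. The requests' contexts follow $H$ unknown and unrelated distributions on an arbitrary space. Cheung and Li bound the regret of learning these distributions by $\tilde O(H\sqrt T)$. We show that, for a known conversion model, the minimax expected regret against the optimal dynamic policy is $\tilde\Theta(H+H^{1/4}\sqrt T)$. We assume that request sizes are bounded by a constant $L\ge2$, and that the probability of a conversion at each step is bounded away from one. Plain empirical dynamic programming attains this rate. In particular, a near-optimal policy can be learned from polynomially fewer episodes than are needed to estimate its value. The upper bound extends to unknown conversion models through a confidence bound oracle.

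## 1 Introduction

Contextual bandits with knapsacks describe a decision maker (DM) who spends a limited resource on sequentially arriving requests, as in pricing, procurement and budgeted bidding. Cheung and Li [4] introduced an episodic version, in which the resource is restocked every $H$ steps and the DM competes with the optimal dynamic policy over $T$ episodes. Their regret bound has two terms. One is the cost of learning the conversion probabilities, and is inherited from a bandit oracle. The other, $\tilde O(H\sqrt T)$, is the cost of learning the context distributions $\Lambda_1,\dots,\Lambda_H$. It is the larger term in several of their applications, and it is their reason for using unlabeled data.

What does it really cost not to know $\Lambda_1,\dots,\Lambda_H$? A natural guess is $\sqrt{HT}$. After $N$ episodes the optimal value can only be estimated to within order $\sqrt{H/N}$, even when the budget never binds, and these errors add up to $\sqrt{HT}$.

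We show that this guess is too large, and that the answer is $H+H^{1/4}\sqrt T$. The main part of the estimation error depends on an optimal policy only through its initial bid price. With one resource, the empirical and the true optimal policies start at almost the same price, so this part cancels. What remains has order $H^{1/4}/\sqrt N+H/N$. The first of these terms cannot be removed. A DM who chooses between two actions with equal mean consumption and different variances has to know the *curvature* of the value function, and errors in the curvature cost $H^{1/4}/\sqrt N$ up to logarithms.

**Related Works.** The closest work is [4]. We take from it the model, the use of bounded opportunity costs, and the observation that empirical values-to-go are independent of the samples at earlier steps.

For selecting a single item, Guo et al. [6] show that $\tilde O(H/\epsilon^2)$ samples give an $\epsilon$-optimal policy. Jin et al. [9] remove the dependence on $H$, and Wang [15] obtains $\tilde O(\sqrt T)$ regret with prefix feedback. Our lower bound shows that such horizon-free guarantees fail for knapsacks with two sizes. Hu and Ghuge [7] obtain $\tilde O(G\sqrt{HT})$ regret for strongly monotone problems with semi-bandit feedback, where $G$ is the range of the total reward. Bounds for general MDPs with exogenous inputs [12, 14] grow at least linearly in $H$. Single-sample allocation algorithms [3, 5] compete with fluid or hindsight benchmarks, against which the loss per episode does not vanish.

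Several of our tools have precedents. Martingale bid prices appear in convex models of revenue management [1, 2]. Our value function is not concave, and we instead place a martingale between a buying price and a selling price, as in markets with transaction costs [10]. We also use chaining with brackets [13], jump counting for martingales in the spirit of [11], and Hellinger comparisons of trajectories as in [6, 7].

**Notation.** Write $[n]=\{1,\dots,n\}$, $\mathbf d=(1,\dots,L)$ and $\ell=\mathrm{lcm}(1,\dots,L)$. For $c\in\mathbb R^L$ we set $c_0=0$. The mean of $f_\theta$ under $\theta\sim\Lambda_h$ is $\Lambda_h[f_\theta]$, and all functions of $\theta$ are assumed measurable. The letter $C$ denotes constants that depend only on $L$ and on the parameter $\kappa$ below. Both $\lesssim$ and $\tilde O$ hide such a constant times a fixed power of $\log(2HN)$, where $N$ is the sample size. In regret bounds, $N$ is the total number of episodes, including unlabeled ones.

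## 2 Problem Formulation

### 2.1 Model

**Parameters.** We use the model of [4], with rewards scaled to $[0,1]$. The context space $\Theta$ is arbitrary and the action set $\mathcal A$ is finite. A pair $(\theta,a)$ has a conversion probability $\rho(\theta,a)$, a reward $r(\theta,a)\in[0,1]$ and a size $d(\theta,a)\in[L]$. For the null action and the null context, all three are zero.

**Dynamics.** Episode $t$ starts with an arbitrary budget $B_t\in[LH]$, fixed in advance and revealed when the episode begins. At step $h\in[H]$ the DM observes an independent context $\theta_{h,t}\sim\Lambda_h$ and chooses an action $A_{h,t}$ whose size fits the remaining budget. The request converts with probability $\rho(\theta_{h,t},A_{h,t})$. If it does, the DM earns the reward and consumes the size. Leftover budget is lost.

**Knowledge on Model.** The DM knows $r$ and $d$, but not $\Lambda=(\Lambda_h)_{h\in[H]}$. Except in Corollary 3.10, the DM also knows $\rho$, which isolates the cost of learning $\Lambda$. The DM may start with $M\ge0$ unlabeled arrays drawn independently from $\prod_h\Lambda_h$. We add one assumption to those of [4].

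**Assumption 2.1.** There is $\kappa>0$ such that $\Lambda_h[\max_a\rho(\theta,a)]\le1-\kappa$ for every $h$.

This holds if every step is empty with probability at least $\kappa$, as in a discretized Poisson stream. It also holds for logistic conversion models with bounded features and parameters.

**Objective.** Let $\mathsf{opt}_t$ be the optimal expected reward of episode $t$ for a DM who knows $\Lambda$ and $\rho$. Let $\mathrm{Reg}(T)$ be $\sum_t\mathsf{opt}_t$ minus the total reward earned. We study $\mathbb E[\mathrm{Reg}(T)]$, because the realized reward of even the optimal policy can fluctuate by $\sqrt{HT}$.

### 2.2 Characterizing the Optima with Bellman Equations

For a vector of opportunity costs $c\in\mathbb R^L$, define the convex function
$$g_\theta(c)=\max_{a\in\mathcal A}\rho(\theta,a)\big(r(\theta,a)-c_{d(\theta,a)}\big).$$
Let $a(\theta,c)$ be the maximizer, with ties broken in a fixed order that starts with the null action. Given any context distributions $\Lambda'$, define for all $b\in\mathbb Z$
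$$u_{H+1}(b)=\min\{b,0\},\qquad c_h(b)_d=u_{h+1}(b)-u_{h+1}(b-d),$$
$$u_h(b)=u_{h+1}(b)+\Lambda'_h[g_\theta(c_h(b))].\tag{1}$$
The *greedy policy* of $\Lambda'$ plays $a(\theta,c_h(b))$. The terminal penalty in (1) replaces the budget constraint exactly, and it makes the recursion invariant under shifts of $b$.

**Lemma 2.2.** Each $u_h$ is nondecreasing and 1-Lipschitz. From any $b\ge0$, the greedy policy is feasible and is optimal under $\Lambda'$, with value $u_h(b)$. For all $b$ and all $w\ge0$,
$$u_h(b+w)-u_h(b)\le u_h(b)-u_h(b-w)+L.\tag{2}$$

The lemma is proved in Appendix A.1. We write $U_h$ for $u_h$ when $\Lambda'=\Lambda$, so that $\mathsf{opt}_t=U_1(B_t)$.

## 3 Online Algorithms

### 3.1 Algorithm Design

Our algorithm is the plug-in rule, which needs no bonuses, data splitting or tuning.

> **Algorithm 1: Empirical-DP.** In episode $t$, let $N=M+t-1$. If $N=0$, play the null action throughout. Otherwise:
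> 1. Let $\hat\Lambda_h$ be the empirical distribution of the $N$ contexts observed at step $h$.
> 2. Solve (1) with $\Lambda'=\hat\Lambda$, and call the solution $\hat U$.
> 3. Play the greedy policy of $\hat\Lambda$.

An episode takes $O(NLH^2|\mathcal A|)$ operations.

### 3.2 Main Results

**Theorem 3.1.** Under Assumption 2.1 and with $M=0$, Empirical-DP satisfies
$$\mathbb E[\mathrm{Reg}(T)]=\tilde O\big(H+H^{1/4}\sqrt T\big).$$

This follows by summing the next bound over $N=1,\dots,T-1$ with $\delta=1/T$. Let $V_h(b)$ be the value of the greedy policy of $\hat\Lambda$ under the true distributions.

**Theorem 3.2.** Let Assumption 2.1 hold, and let $\hat\Lambda$ be built from $N\ge1$ arrays. Fix $\delta\in(0,1]$ and put $\nu=\log(2HN/\delta)/N$. With probability at least $1-\delta$,
$$U_1(B)-V_1(B)\lesssim H^{1/4}\sqrt\nu+H\nu\qquad\text{for all }B\in[LH].$$

**Theorem 3.3.** There are absolute constants $c_0,C_0>0$ with the following property. Let $\iota=\log(2H(M+T))$, and suppose $H\ge C_0\iota$. For every algorithm there is an instance with $L=2$, $\kappa=1/2$ and known $\rho$ on which
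$$\mathbb E[\mathrm{Reg}(T)]\ge c_0\left(H\cdot\mathbf 1(M=0)+\frac{H^{1/4}\,T}{\iota^{3/4}\sqrt{M+T}}\right).$$

Theorem 3.2 is proved in Section 3.3, and Theorem 3.3 in Appendix A.7. The table compares the rates, omitting logarithms.

| | Cheung and Li [4] | Empirical-DP | Lower bound |
|---|---|---|---|
| Regret with $M=0$ | $H\sqrt T$ | $H+H^{1/4}\sqrt T$ | $H+H^{1/4}\sqrt T$ |
| Loss after $N$ arrays | $H/\sqrt N$ | $H^{1/4}/\sqrt N+H/N$ | $H^{1/4}/\sqrt N$ |

Up to logarithms, the first $H^{3/2}$ episodes together cost no more than the first one does in the worst case. For $\epsilon\le H^{-1/2}$, an $\epsilon$-optimal policy requires $\tilde\Theta(\sqrt H/\epsilon^2)$ arrays. Estimating $\mathsf{opt}_t$ to within $\epsilon$ requires $\Omega(H/\epsilon^2)$ arrays, since it includes estimating the mean of a binomial variable with $H$ trials.

The results have three limitations. First, Assumption 2.1 is not needed in [4]. Second, our constants depend on $\ell$ and may be exponential in $L$, whereas those of [4] are linear in $L$. Third, the lower bound uses two sizes, so we do not claim optimality for $L=1$.

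### 3.3 A High Level View on the Proof of Theorem 3.2

We may assume that $\nu$ is below a small constant depending on $L$ and $\kappa$, since the loss never exceeds $H$. Put $\xi_h=\hat\Lambda_h-\Lambda_h$. For prices $\lambda$ in the grid $\mathcal P=\{0,\frac1{HN},\dots,1\}$, define
$$W(\lambda)=\sum_h\Lambda_h[g_\theta(\lambda\mathbf d)],\qquad F(\lambda)=\sum_h\xi_h[g_\theta(\lambda\mathbf d)].$$
Let $m^\lambda_\theta$ be the mean consumption of the action $a(\theta,\lambda\mathbf d)$.

Now fix the samples. Let $\Lambda'$ be one of $\Lambda,\hat\Lambda$, and let $\Lambda''$ be the other. Run the greedy policy of $\Lambda'$ from $b_1=B$, with consumptions $D_h$ and budgets $b_{h+1}=b_h-D_h$. We use the following notation.

- $\mathbb E'$ and $\mathbb E''$ are expectations over this run, when its contexts come from $\Lambda'$ and $\Lambda''$ respectively.
- $\mathcal F_h$ is generated by $D_1,\dots,D_{h-1}$. For an adapted process $Y$, let $\tilde Y_h$ be the value that $Y_{h+1}$ takes if $D_h=0$. It is $\mathcal F_h$-measurable.
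- $\rho_\theta,r_\theta,d_\theta$ describe the greedy action at $(h,b_h,\theta)$, and $m_\theta=\rho_\theta d_\theta$.
- $\mathrm{gap}_{h,\theta}(c)=g_\theta(c)-\rho_\theta(r_\theta-c_{d_\theta})\ge0$ is the shortfall of this action under costs $c$.

**Marginal values along the trajectory.** For $z\in\mathbb Z$, let
$$X^z_h=u_h(b_h+z)-u_h(b_h),\qquad \Gamma^z_{h,d}=c_h(b_h+z)_d-c_h(b_h)_d,\qquad \Gamma_{h,d}=\sum_{|z|\le\ell}|\Gamma^z_{h,d}|.$$
In the next two lemmas, $\Lambda'$ is assumed to satisfy Assumption 2.1 with $\kappa/2$.

**Lemma 3.4.** Under $\mathbb E'$, the process $X^z$ is a supermartingale, and
$$\mathbb E'\sum_h\Lambda'_h\big[\mathrm{gap}_{h,\theta}(c_h(b_h+z))\big]\le|z|,\qquad \mathbb E'\sum_h(\Gamma^z_{h,D_h})^2\le Cz^2.$$

**Lemma 3.5.** Under $\mathbb E'$, there is a martingale $(\lambda_h)_{h\le H+1}$ that always lies between $X_h^\ell/\ell$ and $-X_h^{-\ell}/\ell$. Let $\bar\lambda\in\mathcal P$ be nearest to $\lambda_1$, and put $y_h=\tilde\lambda_h-\bar\lambda$ and $\bar m_\theta=m_\theta^{\bar\lambda}$. Then:

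(a) $\mathbb E'\sum_h\Lambda'_h\big[\mathrm{gap}_{h,\theta}(\bar\lambda\mathbf d)+|y_h|\,|\bar m_\theta-m_\theta|+\rho_\theta\Gamma_{h,d_\theta}\big]\le C\sqrt H$.

(b) $0\le\sum_h\Lambda'_h[g_\theta(\bar\lambda\mathbf d)]+\bar\lambda B-u_1(B)\le C\sqrt H$.

(c) If $w=\ell\lceil B^{1/4}\rceil$ and $B\ge2w$, then $|w\bar\lambda-u_1(B)+u_1(B-w)|\le C$.

Part (a) says that the dynamic policy departs from the static price $\bar\lambda$ by a total of only $\sqrt H$. Part (c) determines that price to within $B^{-1/4}$.

**Concentration along regular paths.** The next lemma turns the total in part (a) into a variance. Let $\sigma(s)=\mathrm{sign}(s)\sqrt{|s|}$, applied to vectors coordinatewise. For a path $x=(x_1,\dots,x_H)$ and $k\ge0$, set $\tau_1=1$, and let $\tau_{j+1}$ be the first $h>\tau_j$ with $\|\sigma(x_h)-\sigma(x_{\tau_j})\|_\infty>2^{-k}$. Let $J_k(x)\le H$ be the number of these times, and put
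$$Q(x)=\sum_{k=0}^{\lceil\log_2N\rceil}4^{-k}J_k(x)\ge1.$$

**Lemma 3.6.** Let $n\le L+1$, and let $f_{h,\theta}:\mathbb R^n\to\mathbb R$ be fixed convex $C$-Lipschitz functions with $|f_{h,\theta}(0)|\le C$. With probability at least $1-\delta/(20HN)$, the following holds for all paths $x$ in $[-C,C]^n$ and all affine minorants $\alpha_{h,\theta}+\langle v_{h,\theta},\cdot\rangle\le f_{h,\theta}$ simultaneously. Let $e_{h,\theta}=f_{h,\theta}(x_h)-\alpha_{h,\theta}-\langle v_{h,\theta},x_h\rangle$ be the slack, and put
$$\omega_{h,\theta}=|\alpha_{h,\theta}|+\sum_i|v_{h,\theta,i}\,x_{h,i}|+\sqrt H\,e_{h,\theta},\qquad S=\sum_h\Lambda_h[\omega_{h,\theta}].$$
Then
$$\Big|\sum_h\xi_h[f_{h,\theta}(x_h)]\Big|\lesssim\sqrt{\nu\,S\,Q(x)}+H\nu.$$

Define the *total drift* of an adapted process $Y$ as $\mathbb E\sum_h|\mathbb E[Y_{h+1}-Y_h\mid\mathcal F_h]|$.

**Lemma 3.7.** Consider any law with $\Pr(D_h=0\mid\mathcal F_h)\ge\kappa/2$ for all $h$. Let $Y$ be adapted with values in $[-C,C]^n$, $n\le L+1$, and let each coordinate have total drift at most $\Delta$. Then
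$$\mathbb E\,Q(\tilde Y)\lesssim1+\Delta,\qquad \mathbb E\sum_h\|\sigma(Y_{h+1})-\sigma(\tilde Y_h)\|_2^2\lesssim1+\Delta.$$

The four lemmas are proved in Appendices A.2 to A.5. Together they control the sampling error that a trajectory accumulates,
$$Z=\sum_h\xi_h[g_\theta(c_h(b_h))].$$

**Theorem 3.8.** With probability at least $1-\delta$, $\hat\Lambda$ satisfies Assumption 2.1 with $\kappa/2$, and the following hold for both choices of $\Lambda'$ and all $B\in[LH]$.

(a) $\mathbb E'Z^2+\mathbb E''Z^2\lesssim H\nu+(H\nu)^2$.

(b) If $H\nu\le1$, then $|\mathbb E''Z-F(\bar\lambda)|\lesssim H^{1/4}\sqrt\nu+H\nu$.

(c) $|F(\lambda)-F(\lambda')|\le C\sqrt{\nu\,|\lambda-\lambda'|\,|W(\lambda)-W(\lambda')|}+C\nu$ for all $\lambda,\lambda'\in\mathcal P$.

Theorem 3.8 is proved in Appendix A.6.

*Proof of Theorem 3.2.* Telescoping (1) along the trajectory gives
$$u_1(B)-\mathbb E''[\text{total reward}]=\mathbb E''\sum_h(\Lambda'_h-\Lambda''_h)[g_\theta(c_h(b_h))].$$
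Denote the pair $(\mathbb E''Z,\bar\lambda)$ by $(\hat z,\hat\lambda)$ when $\Lambda'=\hat\Lambda$, and by $(z^*,\lambda^*)$ when $\Lambda'=\Lambda$. Then $\hat z=\hat U_1(B)-V_1(B)$. Also, $U_1(B)+z^*$ is the value of a feasible policy under $\hat\Lambda$, so it is at most $\hat U_1(B)$. Hence
$$z^*\le\hat U_1(B)-U_1(B)\le\hat z,\qquad U_1(B)-V_1(B)\le\hat z-z^*.\tag{3}$$
If $H\nu>1$, Theorem 3.8(a) finishes the proof.

Suppose $H\nu\le1$. By Theorem 3.8(b), it remains to bound $F(\hat\lambda)-F(\lambda^*)$. By (3) and Theorem 3.8(a), $|\hat U_1-U_1|\lesssim1$ on $[LH]$. Applying Lemma 3.5(c) to both models gives
$$|\hat\lambda-\lambda^*|\lesssim B^{-1/4}.$$
This also holds when $B<2w$, because then $B\le C$.

Since $F(1)=0$, Theorem 3.8(c) gives $|F|\le C$. By Lemma 3.5(b), both $W(\hat\lambda)+\hat\lambda B$ and $W(\lambda^*)+\lambda^*B$ are therefore within $\tilde O(\sqrt H)$ of $U_1(B)$. It follows that
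$$|\hat\lambda-\lambda^*|\,|W(\hat\lambda)-W(\lambda^*)|\lesssim B|\hat\lambda-\lambda^*|^2+\sqrt H\lesssim\sqrt H.$$
Theorem 3.8(c) now yields $|F(\hat\lambda)-F(\lambda^*)|\lesssim H^{1/4}\sqrt\nu+\nu$. ∎

### 3.4 Unlabeled Feature Data and Unknown Conversion Models

Summing Theorem 3.2 over $N=M,\dots,M+T-1$ with $\delta=1/(M+T)$ gives the following.

**Corollary 3.9.** Under Assumption 2.1 and with $M$ unlabeled arrays, Empirical-DP satisfies
$$\mathbb E[\mathrm{Reg}(T)]=\tilde O\left(\frac{HT}{M+T}+\frac{H^{1/4}\,T}{\sqrt{M+T}}\right).$$

The corresponding term in [4] is $HT/\sqrt{\max\{M,T\}}$. Corollary 3.9 matches Theorem 3.3 when $M=0$ or $M+T\ge H^{3/2}$. We do not know whether its first term is tight in the remaining range.

Now let $\rho$ be unknown. Suppose that a confidence bound oracle computes a conversion model $\mathrm{UCB}_t$ from the data gathered before episode $t$. We run Empirical-DP with $\mathrm{UCB}_t$ in place of $\rho$.

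**Corollary 3.10.** Suppose that every $\mathrm{UCB}_t$ belongs to a fixed finite family $\mathcal U$ of conversion models, each satisfying Assumption 2.1. Suppose also that $\Pr(\rho\le\mathrm{UCB}_t\text{ for all }t)\ge1-1/T$. With $M=0$ and $\Upsilon=\log(2|\mathcal U|)$,
$$\mathbb E[\mathrm{Reg}(T)]\le\tilde O\big(H\Upsilon+H^{1/4}\sqrt{T\Upsilon}\big)+2\,\mathbb E\sum_{t,h}|\mathrm{UCB}_t-\rho|(\theta_{h,t},A_{h,t}).$$

The corollary is proved in Appendix A.8. As an example, take first price auctions on identical items, where each step is empty with probability at least $\kappa$. Rounding the confidence bounds up to multiples of $1/(HT)$ gives $\Upsilon=\tilde O(|\mathcal A|)$. The usual bound on confidence widths [4, Appendix A.2.1] then gives regret $\tilde O(\sqrt{|\mathcal A|HT}+|\mathcal A|H)$ with no unlabeled data. In [4], this rate requires $HT/|\mathcal A|$ unlabeled arrays.

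## A Proofs

We use Bernstein's inequality for the $HN$ independent samples, in the following form.

**Proposition A.1.** Fix functions $\chi_{h,\theta}$ with $|\chi_{h,\theta}|\le R$, and let $t>0$. With probability at least $1-2e^{-t}$,
$$\Big|\sum_h\xi_h[\chi_{h,\theta}]\Big|\le\sqrt{\frac{2t}N\sum_h\Lambda_h[\chi_{h,\theta}^2]}+\frac{2Rt}N.$$

We also use the following inequality, which follows from $s=\sigma(s)|\sigma(s)|$:
$$|s'-s|\le2\sqrt{|s|}\,|\sigma(s')-\sigma(s)|+|\sigma(s')-\sigma(s)|^2.\tag{4}$$

### A.1 Proof of Lemma 2.2

Recursion (1) can be written as
$$u_h(b)=\Lambda_h'\big[\max_a\{\rho r+\rho\,u_{h+1}(b-d)+(1-\rho)\,u_{h+1}(b)\}\big].$$
This operator preserves order, and it commutes with shifts of $b$ and with adding constants. It therefore preserves the inequalities $u(b)\le u(b+1)\le u(b)+1$.

By backward induction, $u_h(b)=b$ for $b\le0$, because there $c_h(b)_d=d\ge r$. If $0\le b<d$, then $c_h(b)_d\ge d-b\ge1$, so an action that does not fit is never chosen. On $b\ge0$, recursion (1) is thus the Bellman equation of the constrained problem.

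For (2), put $\partial_h(x)=u_h(x+w)-u_h(x)$. We show that $\partial_h(x)\le\partial_h(y)+L$ whenever $y\le x+L$. If $x\le y\le x+L$, this follows from monotonicity and the Lipschitz bound. If $y<x$, it holds at $h=H+1$ by concavity.

For $y<x$ and $h\le H$, use at $x$ the action that is optimal at $x+w$, and use at $y+w$ the action that is optimal at $y$. This gives
$$\partial_h(x)\le\mathbb E\,\partial_{h+1}(x-D),\qquad\partial_h(y)\ge\mathbb E\,\partial_{h+1}(y-D')$$
for some random $D,D'\in\{0,\dots,L\}$. Since $y-D'\le x-D+L$ always, the induction hypothesis applies. ∎

### A.2 Proof of Lemma 3.4

We have $\tilde X^z_h=u_{h+1}(b_h+z)-u_{h+1}(b_h)$. By (1),
$$X_h^z=\tilde X^z_h+\Lambda'_h\big[g_\theta(c_h(b_h+z))-g_\theta(c_h(b_h))\big],\qquad X^z_{h+1}=\tilde X^z_h-\Gamma^z_{h,D_h}.\tag{5}$$
Hence $X_h^z-\mathbb E'[X^z_{h+1}\mid\mathcal F_h]=\Lambda'_h[\mathrm{gap}_{h,\theta}(c_h(b_h+z))]\ge0$. The first bound follows because $X^z$ stays between $0$ and $z$.

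The process $\max\{z,0\}-X^z$ is a submartingale in $[0,|z|]$. Each of its increments has second moment at most the expected increment of its square, so $\mathbb E'\sum_h(X^z_{h+1}-X^z_h)^2\le z^2$. Since $\Pr(D_h=0\mid\mathcal F_h)\ge\kappa/2$, every adapted process $Y$ satisfies
$$(\tilde Y_h-Y_h)^2\le\tfrac2\kappa\,\mathbb E[(Y_{h+1}-Y_h)^2\mid\mathcal F_h].\tag{6}$$
The second bound now follows from $\Gamma^z_{h,D_h}=(\tilde X^z_h-X^z_h)-(X^z_{h+1}-X^z_h)$. ∎

### A.3 Proof of Lemma 3.5

**The martingale.** By Lemma 3.4, $\lambda^+=X^\ell/\ell$ is a supermartingale and $\lambda^-=-X^{-\ell}/\ell$ is a submartingale. Both lie in $[0,1]$, and either may be the larger. Let $I_h$ be the closed interval between $\lambda_h^+$ and $\lambda_h^-$, and write $\mathbb E'_h=\mathbb E'[\,\cdot\mid\mathcal F_h]$. Define backwards
$$[\alpha_{H+1},\beta_{H+1}]=I_{H+1},\qquad[\alpha_h,\beta_h]=I_h\cap[\mathbb E'_h\alpha_{h+1},\mathbb E'_h\beta_{h+1}].$$
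We claim that these intervals are nonempty, with $\alpha_h\le\lambda_h^+$ and $\beta_h\ge\lambda_h^-$. If this holds at $h+1$, then $\mathbb E'_h\alpha_{h+1}\le\lambda^+_h\le\max I_h$ and $\mathbb E'_h\beta_{h+1}\ge\lambda^-_h\ge\min I_h$, which gives the claim at $h$.

Set $\lambda_1=\alpha_1$. Given $\lambda_h\in[\alpha_h,\beta_h]$, write it as a convex combination of $\mathbb E'_h\alpha_{h+1}$ and $\mathbb E'_h\beta_{h+1}$. Let $\lambda_{h+1}$ be the same combination of $\alpha_{h+1}$ and $\beta_{h+1}$. Then $\lambda$ is a martingale with $\lambda_h\in I_h$. Note that $\lambda_{H+1}=0$ when $b_{H+1}\ge\ell$.

**Parts (a) and (b).** Lemma 3.4 and the Cauchy–Schwarz inequality give
$$\mathbb E'\sum_h\Lambda_h'[\rho_\theta\Gamma_{h,d_\theta}]=\mathbb E'\sum_h\Gamma_{h,D_h}\le C\sqrt H.\tag{7}$$
Every $d\in[L]$ divides $\ell$, so $\tilde X_h^{\pm\ell}$ telescopes in steps of $d$. Hence $d\tilde\lambda^+_h$, $d\tilde\lambda^-_h$ and $d\tilde\lambda_h$ are convex combinations of the numbers $c_h(b_h+z)_d$ with $|z|\le\ell$. This has two consequences. First,
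$$|d\tilde\lambda_h-c_h(b_h+z)_d|\le2\Gamma_{h,d}\ \text{ for }|z|\le\ell,\qquad|\tilde\lambda_h-\tilde\lambda_h^+|\le2\Gamma_{h,d}.\tag{8}$$
Second, considering each action separately shows that $g_\theta(\tilde\lambda_h\mathbf d)\le\max_{|z|\le\ell}g_\theta(c_h(b_h+z))$. Therefore
$$\mathrm{gap}_{h,\theta}(\tilde\lambda_h\mathbf d)\le\sum_{|z|\le\ell}\mathrm{gap}_{h,\theta}(c_h(b_h+z))+2\rho_\theta\Gamma_{h,d_\theta},$$
and Lemma 3.4 and (7) give
$$\mathbb E'\sum_h\Lambda'_h[\mathrm{gap}_{h,\theta}(\tilde\lambda_h\mathbf d)]\le C\sqrt H.\tag{9}$$

The numbers $\Lambda'_h[\bar m_\theta]$ do not depend on the trajectory. The martingale property and $\sum_hD_h=B-b_{H+1}$ thus give
$$\mathbb E'\sum_h(\lambda_h-\lambda_1)\Lambda'_h[\bar m_\theta-m_\theta]=-\mathbb E'\sum_h(\lambda_h-\lambda_1)D_h$$
$$=\mathbb E'\sum_h(\lambda_{h+1}-\lambda_h)D_h+\mathbb E'[\lambda_{H+1}b_{H+1}]-\lambda_1\mathbb E'b_{H+1}.$$
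In the last line, the first term is at most $L\sqrt H$ because $\mathbb E'\sum_h(\lambda_{h+1}-\lambda_h)^2\le1$. The second is at most $\ell$. Moreover, $\mathbb E'\sum_h|\tilde\lambda_h-\lambda_h|\le C\sqrt H$ by (6), and $|\bar\lambda-\lambda_1|\le1/H$. Hence
$$\mathbb E'\sum_h\Lambda'_h[y_h(\bar m_\theta-m_\theta)]+\bar\lambda\,\mathbb E'b_{H+1}\le C\sqrt H.\tag{10}$$

Finally, $g_\theta(\tilde\lambda_h\mathbf d)\ge g_\theta(\bar\lambda\mathbf d)-y_h\bar m_\theta$, which rearranges to
$$0\le\mathrm{gap}_{h,\theta}(\bar\lambda\mathbf d)\le y_h(\bar m_\theta-m_\theta)+\mathrm{gap}_{h,\theta}(\tilde\lambda_h\mathbf d).$$
In particular, $|y_h||\bar m_\theta-m_\theta|\le y_h(\bar m_\theta-m_\theta)+2\,\mathrm{gap}_{h,\theta}(\tilde\lambda_h\mathbf d)$. Part (a) follows from (7), (9) and (10). So does part (b), because the quantity in (b) equals $\mathbb E'\sum_h\Lambda'_h[\mathrm{gap}_{h,\theta}(\bar\lambda\mathbf d)]+\bar\lambda\,\mathbb E'b_{H+1}$.

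**Part (c).** Let $n=\lfloor B/(2L)\rfloor\ge1$. For $i\in[n]$, set $\tau_i=h+1$ if the $i$-th conversion occurs at step $h$, and set $\tau_i=H+1$ if it never occurs. In the second case $b_{H+1}\ge B/2\ge w$, so $X^{\pm w}_{\tau_i}=\lambda_{\tau_i}=0$.

In the first case, let $d=D_h$. Then $\pm X^{\pm w}_{h+1}$ is a sum of $w/d$ of the numbers $c_h(b_h+z)_d$ with $|z|\le w$. Likewise, $d\lambda_{h+1}$ is a convex combination of those with $|z|\le\ell$. Hence
$$|X^{\pm w}_{h+1}\mp w\lambda_{h+1}|\le\sum_{|z|\le w}|\Gamma^z_{h,d}|+w\,\Gamma_{h,d}.$$
By Lemma 3.4 and Cauchy–Schwarz, the expected sum of $|\Gamma^z_{h,D_h}|$ over the first $n$ conversions is at most $C|z|\sqrt n$. Apply optional stopping to the supermartingales $X^{\pm w}\mp w\lambda$ and average over $i$. This gives
$$X_1^{\pm w}\mp w\lambda_1\ge-Cw^2/\sqrt n\ge-C.$$
Together with (2), we obtain
$$-X_1^{-w}-C\le w\lambda_1\le X_1^w+C\le-X_1^{-w}+L+C.$$
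Since $-X_1^{-w}=u_1(B)-u_1(B-w)$ and $w|\bar\lambda-\lambda_1|\le L$, part (c) follows. ∎

### A.4 Proof of Lemma 3.6

Fix a path and minorants. For $0\le k\le K=\lceil\log_2N\rceil$, let $\epsilon=2^{-k}$ and $\bar\epsilon=\epsilon+H^{-1/2}$. For $\tau_j\le h<\tau_{j+1}$, let $z_h$ be $\sigma(x_{\tau_j})$ rounded to $\epsilon\mathbb Z^n$. The box $\mathcal B_h=\{x':\|\sigma(x')-z_h\|_\infty\le2\epsilon\}$ contains $x_h$. By (4), every $x'\in\mathcal B_h$ satisfies
$$|x'_i-x_{h,i}|\le8\epsilon\sqrt{|x_{h,i}|}+16\epsilon^2.$$

Drop the subscripts $h,\theta$, and write $f=f(x_h)$ and $f^-=\min_{x'\in\mathcal B_h}f(x')$. A minorant of a $C$-Lipschitz function has $\|v\|_\infty\le C$. The Lipschitz bound and the minorant therefore give
$$0\le f-f^-\le\min\{C\epsilon,\ e+C\epsilon\sqrt\omega+C\epsilon^2\}\le C_1\bar\epsilon\sqrt\omega+C_1\epsilon^2$$
for a fixed constant $C_1$. The last step uses $\min\{\epsilon,e\}\le\sqrt{\epsilon\,\omega/\sqrt H}\le\bar\epsilon\sqrt\omega$.

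Let $\psi^k=\mathrm{sign}(f^-)\,(|f^-|-C_1\epsilon^2)_+$. Then $|\psi^k|\le|f|+C_1\bar\epsilon\sqrt\omega$. Using $|f|\le\omega$, we get
$$|f-\psi^k|\le C_1\bar\epsilon\sqrt\omega+2\min\{|f|,C_1\epsilon^2\}\le C\bar\epsilon\sqrt\omega,\qquad|f-\psi^k|\le C\epsilon.\tag{11}$$
Set $\psi^{-1}=0$ and $J_{-1}=0$. Since $|f|\le\min\{C,\omega\}$, the final bounds in (11) hold for $k=-1$ as well. Consequently
$$\sum_h\Lambda_h[(\psi^k_{h,\theta}-\psi^{k-1}_{h,\theta})^2]\le C\bar\epsilon^2S.$$

The array $\psi^k$ is bounded by $C$. It is determined by the step function $z$ alone, and does not depend on the minorants. At each level there are at most $(CHN)^{nj}$ step functions with $j$ pieces. Apply Proposition A.1 to every possible difference $\psi^k-\psi^{k-1}$, with $t=CJ\log(2HN/\delta)$, where $J$ is the total number of pieces of the two step functions. For $C$ large, the failure probabilities sum to at most $\delta/(20HN)$.

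Outside the failure event, for every path and with $J=J_k+J_{k-1}\le2H$,
$$\Big|\sum_h\xi_h[\psi^k_{h,\theta}-\psi^{k-1}_{h,\theta}]\Big|\le C\sqrt{\nu J\bar\epsilon^2S}+CJ\nu\le C\sqrt{\nu\,Q(x)\,S}+CH\nu.$$
Sum this over $k=0,\dots,K$. By (11), the remainder $f-\psi^K$ contributes at most $CH/N\le CH\nu$. ∎

### A.5 Proof of Lemma 3.7

Consider one coordinate. Let $\Phi(0)=\Phi'(0)=0$ and $\Phi''(s)=1/(|s|+1/H)$, so that $|\Phi'|\lesssim1$ on $[-C,C]$. For reals $s,s'$ with $\mu=\max\{|s|,|s'|\}>0$, we have $(\sigma(s')-\sigma(s))^2\le4\min\{\mu,(s'-s)^2/\mu\}$. Treating the cases $\mu\ge1/H$ and $\mu<1/H$ separately gives
$$(\sigma(s')-\sigma(s))^2\le16\big[\Phi(s')-\Phi(s)-\Phi'(s)(s'-s)\big]+4/H.$$

Sum this along stopping times $\tau_1\le\tau_2\le\dots\le H+1$. At most $H$ increments are nonzero, and the terms in $\Phi$ telescope. The terms in $\Phi'$ have total expectation at most $\Delta\max|\Phi'|$ in absolute value. Thus
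$$\mathbb E\sum_j\big(\sigma(Y_{\tau_{j+1}})-\sigma(Y_{\tau_j})\big)^2\lesssim1+\Delta.\tag{12}$$

Taking $\tau_j=j$ and applying (6) to $\sigma(Y)$ gives $\mathbb E\sum_h(\sigma(\tilde Y_h)-\sigma(Y_h))^2\lesssim1+\Delta$. The second claim follows by the triangle inequality. For the same reason, (12) holds for $\tilde Y$ along stopping times bounded by $H$.

The times that define $J_k(\tilde Y)$, truncated at $H$, are such stopping times. Summing over the coordinates gives $4^{-k}\,\mathbb E[J_k(\tilde Y)-1]\lesssim1+\Delta$. Summing over $k$ proves the first claim. ∎

### A.6 Proof of Theorem 3.8

**The good event.** We require three sets of inequalities, which fail with total probability at most $\delta$.

First, for both choices of $\Lambda'$, all $h$, all values $b_h\in\{0,\dots,LH\}$, all $\lambda\in\mathcal P$, $d\in[L]$ and $z\in\{0,\ell\}$, consider the bounded nonnegative functions
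$$1-\max_a\rho(\theta,a),\quad1-\rho_\theta,\quad\rho_\theta\mathbf 1(d_\theta=d),\quad m_\theta^\lambda,\quad|m^\lambda_\theta-m_\theta|,$$
$$g_\theta(c_h(b_h+z)),\quad\mathrm{gap}_{h,\theta}(\lambda\mathbf d),\quad\mathrm{gap}_{h,\theta}(c_h(b_h+z)).$$
There are at most $CH^3N$ of them. Each depends only on samples at steps after $h$, so it is independent of $\hat\Lambda_h$. Proposition A.1, applied conditionally to a single step, shows that each such function $\chi$ satisfies
$$\Big|\sqrt{\hat\Lambda_h[\chi]}-\sqrt{\Lambda_h[\chi]}\Big|\le C\sqrt\nu.\tag{13}$$
Since $\nu$ is small, $\hat\Lambda$ then satisfies Assumption 2.1 with $\kappa/2$.

Second, for $\lambda\in\mathcal P$ and $(y,\gamma)\in\mathbb R\times\mathbb R^L$, define the convex functions
$$f^\lambda_\theta(y,\gamma)=g_\theta((\lambda+y)\mathbf d+\gamma)-g_\theta(\lambda\mathbf d)+m_\theta^\lambda\,y,$$
$$\check f^\lambda_{h,\theta}(y,\gamma)=m_\theta^\lambda\cdot\mathbb E_{\theta'\sim\Lambda_h}\big[f^\lambda_{\theta'}(y,\gamma)\big].$$
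We require the conclusion of Lemma 3.6 for $g$ and for every $f^\lambda$ and $\check f^\lambda$.

Third, we require part (c). It follows from Proposition A.1 and a union bound, because $0\le g_\theta(\lambda\mathbf d)-g_\theta(\lambda'\mathbf d)\le L(\lambda'-\lambda)$ when $\lambda\le\lambda'$.

**Part (a).** Let $Y_h=(-X_h^{-d})_{d\in[L]}$, so that $\tilde Y_h=c_h(b_h)$. Apply Lemma 3.6 to $g$ with supporting minorants, for which the slack is zero and $S\le CH$. This gives
$$Z^2\lesssim H\nu\,Q(\tilde Y)+(H\nu)^2.$$
By Lemma 3.7, it suffices to bound the total drift of each coordinate by $C(1+H\nu)$. Fix one coordinate and call it $Y$. Under $\mathbb E'$ it is a submartingale in $[0,L]$, so its total drift is at most $L$.

Let $q'$ and $q''$ be the conditional laws of $D_h$ under the two models. By (13), $|q'_d-q''_d|\le C\sqrt{\nu q_d''}+C\nu$ for $0\le d\le L$. Put $v_h=\mathbb E''[(Y_{h+1}-Y_h)^2\mid\mathcal F_h]$. By (5), the submartingale inequality under $q'$ holds at every state. Hence
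$$\mathbb E''[Y_{h+1}-Y_h\mid\mathcal F_h]\ge-\eta_h,\qquad\eta_h=C\sqrt{\nu v_h}+C\nu.\tag{14}$$
Expanding $Y_{h+1}^2-Y_h^2$ and summing shows that $v=\mathbb E''\sum_hv_h$ satisfies
$$v\le L^2+2L\,\mathbb E''\sum_h\eta_h\le L^2+C\sqrt{H\nu v}+CH\nu.$$
So both $v$ and $\mathbb E''\sum_h\eta_h$ are at most $C(1+H\nu)$. By (14), the total drift under $\mathbb E''$ is at most $L+2\,\mathbb E''\sum_h\eta_h$, which proves (a).

**Part (b): change of measure.** Let $p'$ and $p''$ be the two laws of $(D_1,\dots,D_H)$. By (13), $\sum_d\sqrt{q'_dq''_d}\ge1-C\nu$ at every step and state. Hence $\sum\sqrt{p'p''}\ge1-CH\nu$, that is, $\sum(\sqrt{p'}-\sqrt{p''})^2\le CH\nu$. By Cauchy–Schwarz and part (a),
$$|\mathbb E'Z-\mathbb E''Z|\le C\sqrt{H\nu\,(\mathbb E'Z^2+\mathbb E''Z^2)}\lesssim H\nu.$$
It is therefore enough to estimate $\mathbb E'Z$.

**Part (b): the nonlinear term.** Write $f=f^{\bar\lambda}$ and $\check f=\check f^{\bar\lambda}$. For $z\in\{0,\ell\}$, define the path
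$$x^z_h=\big(y_h,\ c_h(b_h+z)-\tilde\lambda_h\mathbf d\big).$$
Then
$$g_\theta(c_h(b_h+z))=g_\theta(\bar\lambda\mathbf d)+f_\theta(x_h^z)-\bar m_\theta y_h,\tag{15}$$
and so
$$Z=F(\bar\lambda)+\sum_h\xi_h[f_\theta(x^0_h)]-\sum_h\xi_h[\bar m_\theta]\,y_h.\tag{16}$$
We have $x^z=\tilde Y$ for the process $Y$ with coordinates $\lambda_h-\bar\lambda$ and $X^z_h-X^{z-d}_h-d\lambda_h$, $d\in[L]$. Each coordinate has total drift at most $C$. Lemma 3.7 gives $\mathbb E'Q(x^z)\lesssim1$.

The greedy action at $(h,b_h,\theta)$ supplies the minorant
$$f_\theta(y,\gamma)\ge-\mathrm{gap}_{h,\theta}(\bar\lambda\mathbf d)+(\bar m_\theta-m_\theta)\,y-\rho_\theta\gamma_{d_\theta}.$$
Its slack at $x_h^z$ is $\mathrm{gap}_{h,\theta}(c_h(b_h+z))$. By (8),
$$\omega_{h,\theta}\le\mathrm{gap}_{h,\theta}(\bar\lambda\mathbf d)+|y_h||\bar m_\theta-m_\theta|+2\rho_\theta\Gamma_{h,d_\theta}+\sqrt H\,\mathrm{gap}_{h,\theta}(c_h(b_h+z)).$$
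By (13), the $\Lambda_h$-mean of the right side is at most twice its $\Lambda'_h$-mean plus $C\sqrt H\,\nu$. Lemmas 3.4 and 3.5(a), together with $H\nu\le1$, now give $\mathbb E'S\le C\sqrt H$.

Averaging these minorants under $\Lambda_h$ and multiplying by $\bar m_\theta$ gives minorants of $\check f$, whose value of $S$ is at most $L$ times as large. Lemma 3.6 and Cauchy–Schwarz yield, for $z\in\{0,\ell\}$,
$$\mathbb E'\Big|\sum_h\xi_h[f_\theta(x^z_h)]\Big|+\mathbb E'\Big|\sum_h\xi_h[\check f_{h,\theta}(x^z_h)]\Big|\lesssim H^{1/4}\sqrt\nu+H\nu.\tag{17}$$

**Part (b): the linear term.** It remains to bound the expectation of the last sum in (16). The coefficients $\xi_h[\bar m_\theta]$ do not depend on the trajectory, and by (13) they are at most $C\sqrt\nu$ in absolute value. With $s_h=\lambda_h-X^\ell_h/\ell$, we have
$$y_h=(\lambda_h-\bar\lambda)+(\tilde s_h-s_h)+(\tilde X^\ell_h-X^\ell_h)/\ell.$$
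The first summand has mean at most $1/H$ in absolute value, so it contributes at most $C\sqrt\nu$.

For the second summand, note that $s$ has total drift at most 1. Put $\zeta_h=|\sigma(s_{h+1})-\sigma(\tilde s_h)|$, which vanishes when $D_h=0$. When $D_h\ne0$, (8) gives $|\tilde s_h|\le2\Gamma_{h,D_h}$. By (4), Cauchy–Schwarz, Lemma 3.7 and (7),
$$\mathbb E'\sum_h|\tilde s_h-s_h|\le1+\mathbb E'\sum_h|s_{h+1}-\tilde s_h|\le1+\mathbb E'\sum_h\Big(2\zeta_h\sqrt{2\Gamma_{h,D_h}}+\zeta_h^2\Big)\lesssim H^{1/4}.$$
This summand contributes $\tilde O(H^{1/4}\sqrt\nu)$.

For the third summand, (5), (13) and (15) show that $\tilde X_h^\ell-X_h^\ell$ is within $C\sqrt\nu$ of $\Lambda_h[f_\theta(x_h^0)-f_\theta(x_h^\ell)]$. Up to an error of $CH\nu$, its contribution is therefore
$$\frac1\ell\sum_h\xi_h\big[\check f_{h,\theta}(x^0_h)-\check f_{h,\theta}(x^\ell_h)\big],$$
which is bounded by (17). ∎

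### A.7 Proof of Theorem 3.3

**The instances.** Let $N=M+T$, $n_1=2\lfloor H/4\rfloor$, $m=\lceil10\sqrt{H\iota}\rceil$ and $n_2=16m$. For $C_0$ large, $n_1+n_2\le H$. Every budget equals $n_1/2+m$. Put $\eta=(Nn_2)^{-1/2}$ and $\beta=3/(32n_2)$.

- In the first $n_1$ steps the context is fixed. Action $\mathsf s$ has $(\rho,d,r)=(\frac12,1,\frac14)$, and action $\mathsf l$ has $(\rho,d,r)=(\frac14,2,\frac12+4\beta)$. Both consume $\frac12$ on average, with variances $\frac14$ and $\frac34$.
- At step $n_1+j$, for $j\in[n_2]$, a request arrives with probability $p$. Both actions then have $(\rho,d,r)=(1,1,\frac18(1-j/n_2))$.
- All other contexts are null.

The two instances, labeled $\pm$, have $1/p=3\pm\eta$. Thus $p\in[\frac14,\frac12]$, and Assumption 2.1 holds with $\kappa=\frac12$. Call a quantity *negligible* if it is $O((HN)^{-3})$.

**The second stage.** Rewards decrease over time, so it is optimal to serve the earliest requests. Let $S_i$ be the index of the $i$-th success in an infinite Bernoulli($p$) sequence, so that $\mathbb ES_i=i/p$. The value of $b$ units is
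$$\phi(b)=\tfrac18\sum_{i=1}^b\mathbb E(1-S_i/n_2)_+.$$
Dropping the positive parts gives the concave quadratic
$$\psi(b)=b/8-k\,b(b+1),\qquad k=\frac{3\pm\eta}{16n_2}.$$
By Hoeffding's inequality, $\mathbb E(S_{2m}-n_2)_+\le\sum_{j\ge16m}e^{-j/32}$. Hence $\phi-\psi$ is nonnegative and negligible on $\{0,\dots,2m\}$. Extend $\phi$ by linear interpolation. It is $\frac18$-Lipschitz, and by concavity of $\psi$ it exceeds $\psi$ by at most a negligible amount on $[0,2m]$.

**The first stage.** Fix a policy. Let $N_{\mathsf s},N_{\mathsf l},N_0$ count its uses of $\mathsf s$, $\mathsf l$ and the null action in this stage. The remaining budget is $m+G+N_0/2$, where $G$ is a sum of $n_1$ martingale differences bounded by 2, and
$$\mathbb EG^2=\mathbb E[N_{\mathsf s}/4+3N_{\mathsf l}/4].$$
By Azuma's inequality, $\Pr(|G|>m-2)=O((HN)^{-6})$, and on that event all quantities involved are $O(H^2)$. Otherwise, the second stage earns at most $\psi(m+G)+N_0/16$ in conditional expectation, up to a negligible error. Since $\mathbb E\psi(m+G)=\psi(m)-k\,\mathbb EG^2$, the expected reward of the episode is at most
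$$\psi(m)+\mathbb E\Big[N_{\mathsf s}\Big(\frac18-\frac k4\Big)+N_{\mathsf l}\Big(\frac18+\beta-\frac{3k}4\Big)+\frac{N_0}{16}\Big]\tag{18}$$
up to a negligible error.

Consider the policy that plays $\mathsf s$ whenever it fits and then serves the earliest requests. It attains (18) with $N_{\mathsf s}=n_1$, up to a negligible error. Indeed, if $|G|\le m-2$ for the run that ignores the budget, then that run is feasible. The same holds for $\mathsf l$.

In (18), the coefficient of $N_{\mathsf s}$ minus that of $N_{\mathsf l}$ equals $\pm\eta/(32n_2)$, and both coefficients exceed $\frac1{16}$. So in any episode, the expected regrets on the two instances sum to at least
$$\frac{\eta}{32n_2}\big(n_1-\mathbb E_+N_{\mathsf s}+\mathbb E_-N_{\mathsf s}\big)$$
up to a negligible error.

**Information.** The two values of $p$ differ by at most $\eta/4$, so the KL divergence between the corresponding Bernoulli laws is at most $\eta^2/3$. The divergence between the laws of all observations is at most $Nn_2\eta^2/3=1/3$. Pinsker's inequality gives $|\mathbb E_+N_{\mathsf s}-\mathbb E_-N_{\mathsf s}|\le n_1/2$. Summing over the episodes, one of the two instances has expected regret
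$$\Omega\Big(\frac{T\eta\,n_1}{n_2}\Big)=\Omega\Big(\frac{H^{1/4}\,T}{\iota^{3/4}\sqrt N}\Big).$$

**The term $H$.** Let $M=0$. We use the standard argument, as in [8]. Take $B=n_1/2$. The first $n_1$ steps offer $(\rho,d,r)=(\frac12,1,\frac12)$. The next $n_1$ steps are null in one instance and offer $(\frac12,1,1)$ in the other.

In episode 1, the expected consumption $x$ during the first $n_1$ steps is the same in both instances. The expected rewards are at most $x/2$ and $B-x/2$, while the optima are at least $B/2-O(\sqrt H)$ and $B-O(\sqrt H)$. So one instance has expected regret $\Omega(H)$ in episode 1, and later episodes have nonnegative expected regret. Taking the larger of the two lower bounds proves the theorem. ∎

### A.8 Proof of Corollary 3.10

Fix an episode $t\ge2$. Apply Theorems 3.2 and 3.8 with $\delta=1/(HT|\mathcal U|)$ to every model in $\mathcal U$ and every starting step $h$. A later starting step is covered by making the earlier contexts null. Episode 1 and all failure events contribute $O(H)$ to the expected regret in total, so we may assume that the conclusions hold and that $\bar\rho=\mathrm{UCB}_t\ge\rho$.

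In the model $(\bar\rho,\Lambda)$, let $\bar U$ be the optimal value and $\bar V$ the value of the policy played. Let $V$ be that policy's true value. Let $\Omega_t$ be the expected sum of $\bar\rho-\rho$ along its true trajectory, given the past episodes. Because the null action is available, $g_\theta$ is nondecreasing in $\rho$, and so $\bar U\ge U$.

Theorem 3.2 gives $\bar U_h-\epsilon\le\bar V_h\le\bar U_h$ for all $h$, with $\epsilon\lesssim H^{1/4}\sqrt\nu+H\nu$. Since $\bar U_h$ is nondecreasing, telescoping $\bar V$ along the true trajectory gives
$$\bar V_1(B_t)-V_1(B_t)=\mathbb E\sum_h(\bar\rho-\rho)\big(r-\bar V_{h+1}(b_h)+\bar V_{h+1}(b_h-d)\big)\le(1+\epsilon)\,\Omega_t.$$
If $\epsilon\le1$, the expected regret of the episode is at most $\epsilon+2\Omega_t$.

If $\epsilon>1$, then $1\lesssim H\nu$. Telescoping $\hat U$ instead gives $\hat U_1(B_t)-V_1(B_t)\le\mathbb EZ+\Omega_t$, where $Z$ is defined with $\bar\rho$ and the expectation is under the true law. Each conditional probability of $D_h$ under the true law is within $\Lambda_h[\bar\rho_\theta-\rho_\theta]$ of the one under $(\bar\rho,\Lambda)$. So (14) holds under the true law once $C\Lambda_h[\bar\rho_\theta-\rho_\theta]$ is added to $\eta_h$. The proof of Theorem 3.8(a) then gives total drift at most $C(1+H\nu+\Omega_t)$, and
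$$\mathbb E|Z|\le\tilde O\Big(\sqrt{H\nu\,(1+H\nu+\Omega_t)}+H\nu\Big)\le\Omega_t+\tilde O(H\nu).$$
By (3) and Theorem 3.8(a), $\hat U_1\ge\bar U_1-\tilde O(H\nu)$. The expected regret of the episode is thus at most $2\Omega_t+\tilde O(H\nu)$.

In both cases $\nu=\tilde O(\Upsilon/t)$, and summing over $t$ completes the proof. ∎
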